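# Nodes without barriers: a gap theorem for Viterbi alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite Viterbi alignment of a hidden Markov model (HMM) is built piece by piece between *nodes*. Nodes are usually obtained from *barriers*, blocks of observations that contain a node whatever precedes them. We ask how many nodes an HMM can have if it has no barriers. We consider all finite-state HMMs with an irreducible aperiodic chain, with no condition on the emissions. The number of separated strong nodes among $n$ observations grows linearly if there are strong barriers, and we prove that otherwise it is at most $(1+o(1))\log n$. The peak buffer of the on-line decoder is $O(\log n)$ in the first case. In the second, its mean is at least $(0.6243\ldots-o(1))n$, where the constant is that of Golomb and Dickman. A three-state model attains both constants. When nodes created by ties are also counted, there is again a gap, and its exact threshold is $\sqrt n$.

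## I. Introduction

Let $Y=(Y_i)_{i\ge1}$ be a stationary, irreducible and aperiodic Markov chain on $S=\{1,\dots,K\}$, with transition matrix $\mathbb P=(p_{ij})$ and marginal law $\pi$. Given $Y$, the observations $X_1,X_2,\dots$ are independent, and $X_i$ has law $P_{Y_i}$. Each $P_l$ has a density $f_l$ with respect to a $\sigma$-finite measure $\lambda$ on a measurable space $\mathcal X$. A *Viterbi alignment* of $x_{1:n}$ is a path $q_{1:n}$ maximizing
$$\Lambda(q_{1:n};x_{1:n})=\pi_{q_1}f_{q_1}(x_1)\prod_{t=2}^n p_{q_{t-1}q_t}f_{q_t}(x_t).$$

An observation $x_u$ is a node if, after finitely many further observations, the alignment can be fixed at time $u$ for good. Infinitely many nodes give an infinite alignment, and each node lets an on-line decoder release part of its memory. Whether $x_u$ is a node depends on the whole past. Barriers remove this dependence, and by ergodicity they produce nodes at a positive rate.

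Barriers could, however, be merely a convenient sufficient condition. Nodes that depend on the remote past might occur at a positive rate too, or at an intermediate rate such as $n^{1/2}$, like the returns of a random walk. We show that for strong nodes, those that do not rely on tie-breaking, neither happens. An HMM without barriers can have infinitely many strong nodes, but they are tied to the *records* of an i.i.d. sequence. The laws governing records do not depend on the underlying continuous distribution, so our bounds do not depend on the model.

### A. Previous related work and contribution of this work

Infinite alignments were first studied by Caliebe and Rösler [1]. Lember and Koloydenko [2], [3] introduced general nodes and barriers. They constructed barriers under a cluster condition and a condition that each state dominates on some set of observations, and they gave an HMM with no nodes at all. Two-state models with distinct emissions always have barriers [4]. Lember and Sova [5], [6] obtained strong barriers under weaker assumptions and extended the theory to pairwise Markov models. They also showed that an infinite alignment can exist without any nodes [5, Example 1.2]. These works pass from barriers to nodes. We know of no earlier result in the opposite direction.

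Šrámek, Brejová and Vinař [7] showed that on-line Viterbi decoding of symmetric two-state models needs logarithmic memory. They asked which HMMs need much more. Theorem 3.1 answers this for the decoder that releases memory at strong nodes, which is essentially their decoder when there are no ties.

Several ingredients of the proof have precedents. Our minimal cuts are a weighted version of the minimal transition blocks of Allahbakhshi and Quas [8]. Rectangular words go back to Kaijser [9]. Barriers are close to the rank-one products of random max-plus matrices studied by Mairesse [10] and Merlet [11]. The potential in §IV-A7 is an analogue of the common eigenvector that Guillon, Izhakian, Mairesse and Merlet [12] found for finitely generated semigroups of maximal ultimate rank. We prove the versions that we need.

### B. Organization of the rest of the paper

Nodes, barriers and records are defined in §II. The results are stated in §III, with examples showing that they are sharp. They are proved in §IV and discussed in §V.

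## II. Preliminaries

### A. Nodes

The *score* $\delta_n(j)$ is the maximum of $\Lambda(q_{1:n};x_{1:n})$ over paths with $q_n=j$. If it is positive, a path attaining it is a *survivor to $(n,j)$*. Put $p^{(0)}_{ij}(u)=p_{ij}$ and
$$p^{(r)}_{ij}(u)=\max_{q_{1:r}}\,p_{iq_1}f_{q_1}(x_{u+1})p_{q_1q_2}\cdots f_{q_r}(x_{u+r})p_{q_rj}.$$

**Definition 2.1** ([3], [5]). The observation $x_u$ is an *$l$-node of order $r$* if
$$\delta_u(l)p^{(r)}_{lj}(u)\ge\delta_u(i)p^{(r)}_{ij}(u)\qquad\forall i,j\in S.\tag{1}$$
It is *strong* if (1) is strict whenever $i\ne l$ and the left side is positive. Its *window* is $[u,u+r]$. Nodes with disjoint windows are *separated*.

We neither bound the order nor require it to be minimal. The optimality principle gives two facts.

- If $x_u$ is an $l$-node of order $r$, $n>u+r$ and $\delta_n(j)>0$, then some survivor to $(n,j)$ has $q_u=l$. If the node is strong, all of them do.
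- Conversely, suppose that for each $j$ with $\delta_{u+r}(j)>0$, some survivor to $(u+r,j)$ has $q_u=l$. Then $x_u$ is an $l$-node of order $r$. It is strong if all these survivors have $q_u=l$.

Let $N_n$ be the largest number of separated strong nodes of $X$ with windows in $[1,n]$. Define $N'_n$ in the same way, using all nodes. A decoder that releases memory at strong nodes has *buffer* and *peak buffer*
$$\beta_n=n-\max\{u:\ X_u\text{ is a strong node with window in }[1,n]\},\qquad \beta^*_n=\max_{t\le n}\beta_t,$$
where $\max\emptyset=0$.

### B. Barriers

**Definition 2.2** ([3]). A word $b\in\mathcal X^k$ is a *(strong) $l$-barrier of order $r<k$* if, for all $w\ge1$ and $x'\in\mathcal X^w$, element $w+k-r$ of $(x',b)$ is a (strong) $l$-node of order $r$.

We say that the HMM *has (strong) barriers* if, for some $k,l,r$, a measurable set $B$ of such words satisfies $\mathbf P(X_{1:k}\in B)>0$.

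### C. Records

Let $\xi_1,\xi_2,\dots$ be i.i.d. real random variables. An index $m$ is a *record* if $\xi_m<\xi_i$ for all $i<m$, and a *weak record* if $\xi_m\le\xi_i$ for all $i<m$. Let $R_n$ and $R'_n$ count the records and weak records up to $n$. Let $\Gamma_n$ be the length of the longest run of non-records in $[1,n]$.

For a continuous law, the following facts are classical.

- The events "$m$ is a record" are independent, with probabilities $1/m$. In particular, $(a,b]$ contains no record with probability $a/b$, and $R_n/\log n\to1$ a.s. [13].
- $\Gamma_n+1$ is distributed as the length of the longest cycle of a uniform permutation of $n$ objects. Hence $\mathbf P(\Gamma_n\le xn)\to\rho(1/x)$, where $\rho$ is Dickman's function. The limit law has mean $0.6243\ldots$, the Golomb–Dickman constant [14], [15].

For a general law, write $\xi_m=F^{-1}(U_m)$ with $U_m$ uniform. Every record of $\xi$ is a record of $U$, so these facts become one-sided bounds.

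**Lemma 2.1.** *If $\xi_1>0$ a.s. and $\operatorname{ess\,inf}\xi_1=0$, then a.s. $R'_n=o(n)$ and $\liminf R'_n/\sqrt n=0$.*

*Proof.* For $v>0$ let $q=\mathbf P(\xi_1\le v)$. Then $q>0$, and $q\to0$ as $v\downarrow0$. Once a value at most $v$ has appeared, all later weak records have values at most $v$. Thus $\limsup R'_n/n\le q$, which gives the first claim.

Fix $c,\epsilon>0$, and put $m=\lceil c/q\rceil$ and $n=\lceil\epsilon^2/q^2\rceil$. With probability at least $1-e^{-c}$, a value at most $v$ appears by time $m$. In that case
$$R'_n\le R'_m+\#\{t\le n:\xi_t\le v\}.$$
Multiply by $q$ and let $v\downarrow0$. The two terms on the right tend in probability to $0$ and $\epsilon^2$, while $q\sqrt n\to\epsilon$. By Fatou's lemma, $R'_n\le2\epsilon\sqrt n$ infinitely often with probability at least $1-e^{-c}$. Both $c$ and $\epsilon$ are arbitrary. ∎

## III. The gap

### A. Main results

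**Theorem 3.1.**

(a) *If the HMM has strong barriers, then a.s. $\liminf N_n/n>0$ and $\beta_n^*=O(\log n)$.*

(b) *If it does not, then*
$$\limsup_{n\to\infty}\frac{N_n}{\log n}\le1\quad\text{a.s.},\tag{2}$$
*and for every $x\in(0,1)$,*
$$\limsup_{n\to\infty}\mathbf P(\beta_n\le xn)\le x,\qquad\limsup_{n\to\infty}\mathbf P(\beta^*_n\le xn)\le\rho(1/x).\tag{3}$$
*In particular, $\liminf\mathbf E\beta_n/n\ge1/2$ and $\liminf\mathbf E\beta^*_n/n\ge0.6243\ldots$.*

Part (a) is the usual consequence of having barriers. The content of the theorem is (b). Nodes that are not strong obey a different threshold.

**Theorem 3.2.** *For every HMM, almost surely one of the following holds:*

(a) $\liminf N'_n/n>0$;

(b) $N'_n=o(n)$ *and* $\liminf N'_n/\sqrt n=0$.

We obtain the following converses to the barrier construction.

**Corollary 3.3.** *Each of the following implies that the HMM has strong barriers.*

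(i) *With positive probability, $\limsup N_n/\log n>1$.*

(ii) *With positive probability $N_n\to\infty$, and all positive finite ratios $p_{ij}/p_{i'j'}$ and $f_i(x)/f_j(x)$ are integer powers of one number.*

(iii) *With positive probability there is a node, and $P_i(f_j=cf_i)=0$ for all $i\ne j$ and $c>0$.*

### B. Examples

**Example 3.4 (Theorem 3.1 is sharp).** Let $\lambda$ be a probability measure on $\mathcal X=(0,1)$ with mean $1/3$ and essential supremum $1$. Let
$$\mathbb P=\begin{pmatrix}3/4&1/4&0\\0&0&1\\1/4&0&3/4\end{pmatrix},\qquad f_1=f_3=1,\qquad f_2(x)=3x.$$
Then $\pi=(4,1,4)/9$. Divide the scores at time $n$ by $\frac49(\frac34)^{n-1}$. The normalized scores start at $(1,3x_1/4,1)$ and evolve by
$$(z_1,z_2,z_3)\mapsto\bigl(\max(z_1,z_3/3),\ x_{n+1}z_1,\ \max(z_3,4z_2/3)\bigr).$$
At time $n+1$ they therefore equal $\bigl(1,\ x_{n+1},\ \frac43\max(\frac34,x_2,\dots,x_n)\bigr)$.

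Call $t\ge2$ a *peak* if $x_t>\max(\frac34,x_2,\dots,x_{t-1})$, and a *weak peak* if $\ge$ holds. The survivors to $(n+1,1)$ and $(n+1,2)$ stay in state 1 up to time $n$. After the first peak, the survivors to $(n+1,3)$ are the paths $1\cdots1\,2\,3\cdots3$ that visit 2 at a maximum of $x_{2:n}$.

From then on, the window of every node contains a weak peak, and that of every strong node contains a peak. Conversely, a weak peak at $t$ makes $x_{t-1}$ a node of order 2, which is strong if $t$ is a peak. So there are a.s. infinitely many strong nodes. Yet *no word is a barrier*, since any word can be preceded by a peak larger than all its letters.

Now let $\lambda$ be non-atomic. Cut $(X,Y)$ into i.i.d. pieces at the visits of $Y$ to state 1. The maxima of $X$ over the pieces have a continuous law. Eventually a piece contains a peak exactly when its maximum is an upper record. By the Borel–Cantelli lemma, record pieces are eventually more than three pieces apart, so they give separated nodes. Moreover, $\beta_{t+1}\le2$ at every peak $t$.

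The facts in §II-C and the law of large numbers for the piece lengths now give the inequalities opposite to (2) and (3). Hence
$$\frac{N_n}{\log n}\to1\ \text{ a.s.},\qquad\mathbf P(\beta_n\le xn)\to x,\qquad\mathbf P(\beta_n^*\le xn)\to\rho(1/x).$$

**Example 3.5 (Theorem 3.2 is sharp).** Given any sequence $\epsilon_n\to0$, we choose $\lambda$ in Example 3.4 so that a.s. $N'_n=o(n)$ and $N'_n\ge\epsilon_n\sqrt n$ for all large $n$.

For $k\ge1$, give mass $w_k$ to the point $y_k=1-1/(k+4)$, where $w_1=1/8$ and $w_{k+1}\le w_k/2$. Put the remaining mass at the point of $(0,1/3)$ that makes the mean $1/3$. Write $\alpha_k=1/(k^2w_k)$. Choose $w_k$, $k\ge2$, successively and so small that
$$\alpha_kw_{k-1}\ge k,\qquad\epsilon_n\le\sqrt{w_{k-1}}/(20k)\quad\text{for all }n\ge\alpha_k.$$

Given the past, $X_t=y_k$ with probability between $w_k$ and $3w_k$. By the Borel–Cantelli lemma, the following hold a.s. for all large $k$.

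- No $y_j$ with $j\ge k$ appears by time $\alpha_k$. This fails with probability at most $6/k^2$.
- For every $n\ge k/w_k$, the point $y_k$ appears at least $nw_k/5$ times by time $n$. For this, apply Chernoff's bound at the times $2^jk/w_k$, $j\ge0$.

Let $\alpha_k\le n<\alpha_{k+1}$. Apart from time 1, the occurrences of $y_{k-1}$ up to $\alpha_k$ and those of $y_k$ up to $n$ are weak peaks. If $n<k/w_k$, then $nw_k<\alpha_kw_{k-1}$. So in all cases there are at least $\max(\alpha_kw_{k-1},nw_k)/5-1$ weak peaks by time $n$. Taking every third one gives separated nodes. For large $k$, therefore,
$$N'_n\ge\frac{\max(\alpha_kw_{k-1},nw_k)}{20}\ge\frac{\sqrt{nw_{k-1}}}{20k}\ge\epsilon_n\sqrt n.$$
Finally, weak peaks have density zero, so $N'_n=o(n)$.

**Example 3.6 (a finite alphabet).** Nodes without barriers also occur with three letters $\#,a,b$ and rational parameters. The states are $1,1_+,1_-,2,2_+,2_-$ and $*$. States 1 and 2 emit $\#$, and for $i=1,2$,
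$$p_{ii}=\tfrac12,\qquad p_{ii_+}=p_{ii_-}=p_{1*}=p_{21}=\tfrac16.$$
Every other state emits $a$ or $b$, and either loops or exits. The states $i_\pm$ exit to $i$, and $*$ exits to 2. The loop probability multiplied by $(f(a),f(b))$ is $(\frac13,\frac1{18})$ for $i_+$, $(\frac1{12},\frac12)$ for $i_-$, and $(\frac16,\frac16)$ for $*$. This determines the model, and $\pi_1=\pi_2$.

Between consecutive $\#$'s, the best paths $1\to1$ and $2\to2$ have equal likelihood. If the $\#$'s are adjacent, the only other path is $2\to1$, with relative likelihood $1/3$. If they enclose $m$ letters $a$ and $n$ letters $b$, with $m+n\ge1$, the only other possibility is $1\to2$. Its relative likelihood is
$$\gamma=\frac{14}{\max(11z,5/z)},\qquad z=2^m3^{-n}.$$
These $z$ are rational and dense in $(0,\infty)$. So the supremum $14/\sqrt{55}$ of $\gamma$ is not attained, and it is less than 3.

At the first $\#$, the ratio $\delta(2)/\delta(1)$ lies in $[1,21/\sqrt{216}]$, which is below that supremum. At later $\#$'s it is the running maximum of this value and the $\gamma$'s. It a.s. increases infinitely often, and each increase makes the preceding $\#$ a strong 1-node.

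However, any word $v$ can be preceded by a word ending in $\#$ whose ratio exceeds every $\gamma$ arising in $\#v\#$. The survivors to 1 and 2 at the final $\#$ are then disjoint throughout $v$. Thus $v$ is not a barrier.

## IV. Proof of the main results

### A. Proof of Theorems 3.1 and 3.2

Suppose first that $B\subset\mathcal X^k$ is a set of barriers with $\mathbf P(X_{1:k}\in B)>0$. By ergodicity, $X$ contains disjoint words from $B$ at a positive rate. Hence $\liminf N'_n/n>0$, and likewise for $N_n$ if the barriers are strong. Since $\mathbb P$ is primitive, the probability that a stretch of length $L$ contains no word from $B$ decays exponentially in $L$. For strong barriers, the Borel–Cantelli lemma then gives $\beta_n^*=O(\log n)$. This proves Theorem 3.1(a).

The rest of the proof is divided into 13 parts. The main step is to show that the survivors run along parallel strands of exactly equal likelihood. A node can then arise only when leaving the best strands is at least as cheap as it has ever been.

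#### 1) Cuts and the number $d$

For a word $w=x_{1:k}$, give a path $q_{0:k}$ the *weight*
$$\sum_{t=1}^k\log\bigl(p_{q_{t-1}q_t}f_{q_t}(x_t)\bigr)\in[-\infty,\infty).$$
Let $M_{ij}(w)$ be the largest weight of a path from $i$ to $j$. A path of finite weight attaining it is *optimal*. Put $\mathcal E(w)=\{(i,j):M_{ij}(w)>-\infty\}$, and call $w$ *admissible* if $\mathcal E(w)\neq\emptyset$. If $\mu$ is the law of $X_1$, then the law of $X_{1:k}$ is equivalent to $\mu^k$ restricted to admissible words.

A *cut* of an admissible word $w$ is a pair $(\tau,D)$, with $1\le\tau<k$ and $D\subset S$, such that each $(i,j)\in\mathcal E(w)$ is joined by an optimal path with $q_\tau\in D$.

An optimal path of a longer word can be *rerouted* through a cut of a subword, with no change outside that subword. In particular, cuts pass from subwords to admissible words. Survivors can be rerouted in the same way, provided the subword does not contain $x_1$.

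Let $d\ge1$ be the least size of a set $D$ such that, for some $k$ and $\tau$, the pair $(\tau,D)$ is a cut of $X_{1:k}$ with positive probability. By stationarity,
$$\text{a.s. no subword of }X\text{ has a cut with fewer than }d\text{ states.}\tag{4}$$

#### 2) The case $d=1$

Let $b\in\mathcal X^k$ have a cut $(\tau,\{l\})$. By rerouting, $b$ is an $l$-barrier of order $k-\tau$. So alternative (a) of Theorem 3.2 holds.

Whatever precedes $b$, the score vector at its end is a nonnegative multiple of $(\exp M_{lj}(b_{\tau+1:k}))_{j\in S}$. Suppose that $X_{s+1:s+k}$, $s\ge1$, is such a word, and that some $X_u$ with $u\ge s+k$ is a strong node of order $r$. Changing the observations before time $s+1$ multiplies both sides of (1) by the same nonnegative number. Hence $X_{s+1:u+r}$ is a strong barrier.

There are only countably many choices of $s,u,r$. So if the HMM has no strong barriers, then a.s. only finitely many $X_u$ are strong nodes. In that case $N_n=O(1)$ and $\beta_n=n-O(1)$, which gives Theorem 3.1(b).

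Both theorems are trivial if a.s. there are no nodes. *From now on, we assume that $d\ge2$ and that a node occurs with positive probability.*

#### 3) A rectangular word

The *pattern* of a letter $x$ is $\{j:f_j(x)>0\}$. Discard the $\mu$-null set of letters whose pattern has probability zero. The relation $\mathcal E(w)$ depends only on the patterns of the letters of $w$, and concatenating words composes their relations. Call an admissible word *rectangular* if $\mathcal E(w)$ is a product set. An admissible word containing a rectangular word is rectangular. We show that rectangular words occur with positive probability.

Call a row of $\mathcal E(w)$ *full* if it equals the union $J$ of all the rows. Let $X_u$ be an $l$-node of order $r$, and put $w=X_{1:u+r+1}$. Since $\pi>0$, we have $J=\{j:\delta_{u+r+1}(j)>0\}$. Every state of $J$ can be reached from $l$ at time $u$, and $\delta_u(l)>0$. Hence some row $i_0$ is full.

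Suppose row $i$ contains a state $j$ but is not full. By irreducibility, there is a word $v$ with $(j,i_0)\in\mathcal E(v)$. All rows of $\mathcal E(wvw)$ lie in $J$. Row $i$ equals $J$, and so does every row that was full for $w$. Thus $wvw$ has more full rows than $w$. After at most $K$ such steps, every row is empty or full. The resulting word is rectangular, and its sequence of patterns has positive probability.

#### 4) A product set $B$

By ergodicity, $X$ contains a word with a cut of $d$ states, followed later by a rectangular word. So there are $k,\tau$ and $D$, with $|D|=d$, such that the following set has positive $\mu^k$-measure:
$$\mathcal A=\{x_{1:k}\text{ admissible}:\ (\tau,D)\text{ is a cut and }x_{\tau+1:k}\text{ is rectangular}\}.$$
We find a product set of positive measure inside $\mathcal A$.

For $i,j$ in the pattern of $x$, let $\phi_{ij}(x)=\log(f_i(x)/f_j(x))$. Call $c$ an *atom* of $\phi_{ij}$ if $\mu(\phi_{ij}=c)>0$. The *type* of $x$ specifies its pattern, the pairs $(i,j)$ for which $\phi_{ij}(x)$ is an atom, and the values of these atoms. There are countably many types.

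The weights of two paths $q,q'$ of finite weight differ by a constant plus $\sum_t\phi_{q_tq'_t}(x_t)$. Consider the words for which this difference vanishes although the $t$th term is not an atom. They form a $\mu^k$-null set, as one sees by fixing the other letters and applying Fubini's theorem.

Let $B(x,\epsilon)$ be the set of letters of the same type as $x$ whose values $\phi_{ij}$ are all within $\epsilon$ of those of $x$. For $\mu$-almost every $x$, this set has positive measure for every $\epsilon>0$.

Choose $x_{1:k}\in\mathcal A$ outside all these null sets. Put $B_t=B(x_t,\epsilon)$ and $B=B_1\times\dots\times B_k$. Ties between paths at $x_{1:k}$ persist throughout $B$, because the types fix every term of the difference. Strict inequalities persist if $\epsilon$ is small. All words in $B$ then have the same optimal paths and the same patterns, so $B\subset\mathcal A$.

Fix a path $q_{0:k}$ of finite weight on $B$. Then $\mathbf P(X_{1:k}\in B,\ Y_{1:k}=q_{1:k})>0$.

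#### 5) The matrices $G_m$

Let $s_0<s_1<\cdots$ be those $s\in\{k,2k,\dots\}$ for which $X_{s+1:s+k}\in B$ and $Y_{s+1:s+k}=q_{1:k}$. Put $t_m=s_m+\tau$. Since $\mathbb P$ is primitive, the wait for the next $s_m$ has an exponential tail, uniformly in the past.

In each such block, the observations are independent with laws $P_{q_t}(\cdot\mid B_t)$. They are also independent of everything outside the block. Hence the pieces of $(X,Y)$ on $(t_{m-1},t_m]$, $m\ge1$, are i.i.d. and independent of the *initial piece* on $[1,t_0]$. Define i.i.d. matrices
$$G_m(i,j)=M_{ij}(X_{t_{m-1}+1:t_m}),\qquad i,j\in D.$$

Their entries are a.s. finite. Indeed, by (4), every state of $D$ is used at time $t_{m-1}$ by an optimal path of $X_{s_{m-1}+1:s_m+k}$, and likewise at time $t_m$. So each state of $D$ has a nonempty row and a nonempty column in $\mathcal E(X_{t_{m-1}+1:t_m})$, which is a product set. Applying (4) to $X_{1:s_0+k}$ similarly gives $\delta_{t_0}(j)>0$ for $j\in D$.

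A *route* over $[a,b]$ is a sequence $i_a,\dots,i_b$ in $D$, with weight $\sum_{m=a+1}^bG_m(i_{m-1},i_m)$. It is *optimal* if it has the largest weight for its endpoints. By rerouting, this largest weight is $M_{i_ai_b}(X_{t_a+1:t_b})$, and
$$\log\delta_{t_m}(j)=\max_{i\in D}\bigl(\log\delta_{t_{m-1}}(i)+G_m(i,j)\bigr),\qquad j\in D.\tag{5}$$

#### 6) Disjoint optimal routes

We claim that for every $L$, a.s. there are $d$ pairwise disjoint optimal routes over $[0,L]$.

Suppose not. By independence, with positive probability this fails on each of the $d^4$ stretches $[(v-1)L,vL]$, $1\le v\le d^4$. For each of the $d^2$ pairs of endpoints, choose the lexicographically least optimal route over $[0,d^4L]$. At every interior step, the chosen routes cover $D$. Otherwise $X_{s_0+1:s_{d^4L}+k}$ would have a cut contradicting (4).

If two chosen routes agree at two steps, they agree in between, since both use the lexicographically least optimal segment. So each pair changes between agreeing and disagreeing at most twice. This makes fewer than $d^4$ changes in all, and some stretch contains none. On that stretch, any two chosen routes are identical or disjoint. Since they cover $D$ at an interior step, they include $d$ disjoint optimal routes. This contradiction proves the claim.

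#### 7) The potential $h$

Let $\Sigma\subset\mathbb R^{D\times D}$ be the support of the law of $G_1$. The property in part 6 defines a closed set, so it holds for *every* finite sequence of matrices from $\Sigma$. For $A\in\Sigma$, put
$$\bar A(i,j)=A(i,j)-\frac1d\max_\sigma\sum_{i'\in D}A(i',\sigma(i')),$$
where $\sigma$ ranges over the permutations of $D$. This normalization does not change which routes are optimal.

For any sequence $\bar A_1,\dots,\bar A_L$, every closed route has weight at most zero. To see this, suppose that one has weight $\eta>0$, and repeat the sequence $n$ times. Between any two endpoints, one can follow the closed route except on the first and last steps. Every optimal route therefore has weight at least $n\eta-O(1)$. But $d$ disjoint routes follow a permutation at each step, so their total weight is at most zero. For large $n$ this is a contradiction.

Fix $i_0\in D$. Let $h(j)$ be the supremum of the weights of routes from $i_0$ to $j$, over all finite sequences of normalized matrices. It is finite, because one more step closes the route. Clearly $h(i)+\bar A(i,j)\le h(j)$ for $A\in\Sigma$. Hence
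$$c_m(i,j):=h(j)-h(i)-\bar G_m(i,j)\ge0.$$
Let $\sigma_m$ be the first maximizing permutation for $G_m$ in some fixed order. The nonnegative numbers $c_m(i,\sigma_m(i))$ sum to zero, so they all vanish.

#### 8) The times $T_m$

The products $\sigma_m\circ\dots\circ\sigma_1$ form an irreducible random walk on a finite group. Let $0=\nu_0<\nu_1<\cdots$ be its visits to the identity, and put $T_m=t_{\nu_m}$. The pieces on $(T_{m-1},T_m]$ are i.i.d. and independent of the initial piece. By Wald's identity they have a finite mean length $\kappa$, so $T_m/m\to\kappa$ a.s.

Let $\hat C_{a,b}(i,j)$ be the least sum of the $c_m$ along a route from $i$ at time $T_a$ to $j$ at time $T_b$. Then $\hat C_{a,b}\ge0$. Following the permutations $\sigma_m$ shows that $\hat C_{a,b}(i,i)=0$.

#### 9) Costs, deficits and the set $Z$

From now on we condition on the initial piece. It suffices to prove both theorems conditionally. For (3), this follows from Fatou's lemma.

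Put $c^*(i,j)=\operatorname{ess\,inf}\hat C_{0,1}(i,j)$. Define
$$\psi(j)=\min\Bigl\{h(j_0)-\log\delta_{T_0}(j_0)+\sum_{v=1}^nc^*(j_{v-1},j_v)\Bigr\},$$
where the minimum is over $n\ge0$ and sequences $j_0,\dots,j_n=j$ in $D$. Set
$$H=h-\psi,\qquad C_{a,b}(i,j)=\hat C_{a,b}(i,j)+\psi(i)-\psi(j),\qquad C_m=C_{m-1,m}.$$
The matrices $C_m$ are i.i.d. and a.s. nonnegative, with zero diagonal.

Define the *deficits* $e_0=H-\log\delta_{T_0}\ge0$ and
$$e_m(j)=\min_{i\in D}\bigl(e_{m-1}(i)+C_m(i,j)\bigr).\tag{6}$$
They are nonnegative and nonincreasing in $m$. By (5),
$$\log\delta_{T_m}(j)=H(j)-e_m(j)+\text{a term independent of }j\in D.\tag{7}$$

A minimizing sequence for $\psi(j)$ starts at a zero of $e_0$. Each of its steps $(i,i')$ satisfies $\operatorname{ess\,inf}C_1(i,i')=0$. Fix a state $o$ with $e_0(o)=0$.

Let $Z$ be the set of states reachable from the zeros of $e_0$ by steps $(i,i')$ with $\mathbf P(C_1(i,i')=0)>0$. Given the initial piece, $Z$ is not random. By (6), the zero sets of $e_m$ a.s. increase to $Z$. They equal $Z$ for all $m\ge m_0$, where $m_0$ is a.s. finite.

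We will use a *crossing argument*. A path on $[T_a,T_b]$ from $i\in D$ to $j\in D$ has weight equal to $H(j)-H(i)$, plus a term depending only on $a$ and $b$, minus a *cost*. The cost is at least $C_{a,b}(i,j)\ge0$, with equality for optimal paths. Suppose that zero-cost paths $i\to i$ and $j\to j$ meet. Exchanging their tails gives paths $i\to j$ and $j\to i$ through the meeting point, with total cost zero. Both therefore have cost zero.

#### 10) The case $Z=D$

Here $e_m\equiv0$ for $m\ge m_0$. For $m_0\le a<b$, every zero-cost path on $[T_a,T_b]$ is then the final part of a survivor.

Suppose a strong $l$-node $X_u$ has its window in $[T_a,T_b)$. All zero-cost paths $j\to j$ visit $l$ at time $u$. By crossing, all pairs $i,j\in D$ are joined by optimal paths that do so. Thus $X_{s_{\nu_a}+1:s_{\nu_b}+k}$ has a one-state cut, contradicting (4). So only finitely many $X_u$ are strong nodes, and (2) and (3) hold.

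For $a\ge m_0$ and $n\ge T_{a+1}$, rerouting gives
$$\log\delta_n(j)=\max_{i\in D}\bigl(H(i)+M_{ij}(X_{T_a+1:n})\bigr)+\text{a term independent of }j\in S.$$
The presence of a node with window in $[T_{a+1},T_{a+v})$ is therefore a fixed function of the pieces $a+1,\dots,a+v$. If this event has positive probability for some $v$, the law of large numbers gives $\liminf N'_n/n>0$. Otherwise $N'_n$ is bounded. Either way, Theorem 3.2 holds.

#### 11) The case $Z\ne D$: nodes require records

For the rest of the proof let $Z\ne D$. Put
$$\xi_m=\min_{i\in Z,\ j\in D\setminus Z}C_m(i,j),\qquad g_m=\min_{j\in D\setminus Z}e_m(j)>0.$$
The $\xi_m$ are i.i.d., and they are a.s. positive by the definition of $Z$. A minimizing sequence for $\psi(j)$ with $j\notin Z$ has a step leaving $Z$. Hence $\operatorname{ess\,inf}\xi_1=0$.

For $m>m_0$, equation (6) gives $g_m=\min(g_{m-1},\xi_m)$. So there is an a.s. finite $m_1\ge m_0$ such that
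$$g_m=\min(\xi_1,\dots,\xi_m)\quad\text{for }m\ge m_1.\tag{8}$$
In particular, $g_m\downarrow0$. Records below are those of $(\xi_m)$.

For a word $v$, let $\Delta(v)$ be the finite set of real numbers of the form
$$M_{lo}(w)-H(o)-M_{lj}(w)+H(j),$$
where $l\in S$, $j\in D$, and $w$ is a nonempty subword of $v$.

**Lemma 4.1.** *Let $X_u$ be an $l$-node of order $r$, and let $m_1\le a\le b$ and $u+r<T_b$.*

(i) *If the node is strong and $(a,b]$ contains no record, then $u<T_a$ and $g_a\in\Delta(X_{u+1:T_a})$.*

(ii) *If $u\ge T_{a+1}$, then $(a,b]$ contains a weak record and $g_b\in\Delta(X_{u+1:T_b})$.*

*Proof.* (i) By (8), $g_a=g_b$. Choose $j\in D\setminus Z$ with $e_a(j)=g_a$. Then $e_b(j)=e_a(j)$. So a survivor to $(T_a,j)$ followed by a zero-cost path $j\to j$ is a survivor to $(T_b,j)$. The same holds for $o$. Since the node is strong, both survivors visit $l$ at time $u$.

If $u\ge T_a$, crossing gives $C_{a,b}(o,j)=0$. Then $e_b(j)=0$, which is impossible. Hence $u<T_a$, and
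$$\log\delta_{T_a}(i)=\log\delta_u(l)+M_{li}(X_{u+1:T_a})\qquad\text{for }i=o,j.$$
Subtracting these two equations and using (7) gives the claim.

(ii) By rerouting, some survivor to $(u,l)$ visits a state $i\in D$ at time $T_a$. Since $X_u$ is a node, this survivor extends to a survivor to $(T_b,j)$ for every $j\in D$. As in (i), this gives $g_b\in\Delta(X_{u+1:T_b})$. It also gives
$$e_b(j)=e_a(i)+C_{a,b}(i,j)\qquad\forall j\in D.$$
Taking $j=o$ shows that $i\in Z$. Now take $j\notin Z$ with $e_b(j)=g_b$. A cheapest route from $i$ to $j$ passes from $Z$ at time $T_{m-1}$ to $D\setminus Z$ at time $T_m$, for some $m\in(a,b]$. Thus $\xi_m\le g_b$, and $m$ is a weak record by (8). ∎

#### 12) Proof of (3)

Suppose $a\ge m_1$ and $(a,b]$ contains no record. By Lemma 4.1(i), $\beta_t>t-T_a$ for all $t<T_b$. Recall also that $\max_{m\le n}|T_m-\kappa m|=o(n)$ a.s.

Take $a=\lfloor(1-x-\epsilon)n/\kappa\rfloor$ and $b=\lceil(1+\epsilon)n/\kappa\rceil$, with $\epsilon>0$ small. By §II-C,
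$$\liminf_{n\to\infty}\mathbf P(\beta_n>xn)\ge\frac{1-x-\epsilon}{1+\epsilon}.$$
Using instead the longest run of non-records gives
$$\beta_n^*\ge\kappa\,\Gamma_{\lfloor(1-\epsilon)n/\kappa\rfloor}-o(n)\quad\text{a.s.}$$
Apply §II-C and let $\epsilon\downarrow0$. Since $\rho$ is continuous, this proves (3). The bounds on the means follow by integrating over $x$.

#### 13) Counting the nodes

It remains to show that a single record rarely produces several separated nodes.

Let $\mathcal F_n$ be generated by $(X,Y)_{1:n}$, and put $\theta_0=s_0+k$. Let $\theta_{i+1}$ be the earliest right endpoint of the window of a strong node $X_u$ with $u>\theta_i$. These are stopping times, and
$$N_n\le\theta_0+I_n,\qquad I_n=\#\{i\ge1:\theta_i\le n\}.$$
Let $b_i$ be the least $b$ with $T_b>\theta_i$. If $\theta_i\le n$, then $b_i\le n$.

Given $L$ and $\epsilon$, call $i$ *exceptional* if $\theta_i<\infty$ and one of the following holds:

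- the interval $(\theta_i,\theta_i+L]$ contains fewer than two of the $T_m$;
- the set $\Delta(X_{\theta_i+1:\theta_i+L})$ meets $(0,\epsilon)$.

Fix $\eta\in(0,1)$. For large $L$, the first event has probability at most $\eta/2$ given $\mathcal F_{\theta_i}$, uniformly in $i$. Indeed, the wait for the next $s_m$ is uniformly tight, the later pieces are i.i.d., and the group in part 8 is finite.

Given $\mathcal F_{\theta_i}$, the law of $X_{\theta_i+1:\theta_i+L}$ is at most $1/\min_j\pi_j$ times the law of $X_{1:L}$. Since $\Delta(v)$ is finite for each $v$, the second event has conditional probability at most $\eta/2$ when $\epsilon$ is small. Here $\epsilon$ depends on $L$, $H$ and $o$, all of which are known at time $\theta_0$.

Whether $i$ is exceptional is known by time $\theta_i+L+k\le\theta_{i+L+k}$. Apply the strong law for bounded martingale differences in each residue class modulo $L+k$. It follows that a.s. the exceptional indices have upper density at most $\eta$.

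*Strong nodes.* We may assume that all $\theta_i$ are finite, since otherwise $N_n$ is bounded. Let $i$ be non-exceptional and so large that $b_i\ge m_1+2$ and $g_{b_i}<\epsilon$. Suppose that $(b_i,b_{i+1}]$ contains no record. Lemma 4.1(i), applied to the node defining $\theta_{i+1}$, gives
$$g_{b_i}\in\Delta(X_{\theta_i+1:\theta_i+L})\cap(0,\epsilon).$$
This contradicts the choice of $i$. So each such interval contains a record. The intervals are disjoint, and hence
$$(1-\eta-o(1))I_n\le R_n\le(1+o(1))\log n.$$
Letting $\eta\downarrow0$ proves (2) and completes the proof of Theorem 3.1.

*All nodes.* Redefine the $\theta_i$ using all nodes. The bound on the density of exceptional indices is unchanged, and we may again assume that all $\theta_i$ are finite. Let $i$ be large and non-exceptional as above. The node defining $\theta_{i+1}$ has $u>\theta_i\ge T_{b_i-1}$. So Lemma 4.1(ii) applies with $a=b_i-2$ and $b=b_{i+1}$.

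It shows that $(b_i-2,b_{i+1}]$ contains a weak record and that $g_b\in\Delta(X_{u+1:T_b})$. Since $0<g_b<\epsilon$, we must have $T_b>\theta_i+L$, and hence $b_{i+1}\ge b_i+2$. Each integer therefore lies in at most two of these intervals, and
$$(1-\eta-o(1))I_n\le2R'_n.$$
Thus $N'_n=O(R'_n)$. Lemma 2.1 gives alternative (b) of Theorem 3.2. ∎

### B. Proof of Corollary 3.3

Part (i) follows from (2).

For (ii), suppose that there are no strong barriers. By parts 2 and 10, $N_n\to\infty$ is possible only if $d\ge2$ and $Z\ne D$. Under the hypothesis, differences of finite path weights over the same word lie in a lattice $c\mathbb Z$. Since $C_1(i,i)=0$, we have $C_1(i,j)\in H(j)-H(i)+c\mathbb Z$. So $\xi_1$ takes values in finitely many cosets of $c\mathbb Z$. It cannot then be positive with essential infimum zero, which contradicts part 11.

For (iii), no $\phi_{ij}$ with $i\ne j$ has an atom. By the Fubini argument of part 4, two paths of finite weight that differ at an emission time a.s. have different weights. If $d\ge2$, part 9 gives zero-cost paths $i\to i$ and $j\to j$ on $[T_0,T_1]$ with $i\ne j$. They have equal weights, which is impossible. Hence $d=1$.

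For the same reason, survivors are a.s. unique. Each occurrence after time 1 of a word with a one-state cut thus produces a strong node. There are infinitely many such occurrences, so part 2 gives strong barriers. ∎

## V. Conclusion

Barriers entered the theory as a sufficient condition for nodes. Theorem 3.1 shows that strong barriers are also necessary for any growth of $N_n$ beyond $\log n$, and for any sublinear buffer. In particular, if the mean peak buffer of a model is at most $0.62n$ for infinitely many $n$, then its peak buffer is a.s. $O(\log n)$.

Barriers are not necessary for the piecewise construction itself. By Corollary 3.3(iii), nodes without barriers require atoms in the likelihood ratios, as with discrete observations or states that share an emission law. The resulting infinite alignment can describe the finite ones poorly. In Example 3.4 with non-atomic $\lambda$, the infinite alignment is constantly 1. The alignment of $X_{1:n}$, however, spends a fraction of its time in state 3 that is asymptotically uniform on $(0,1)$.
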